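\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\Nor}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\tood}{\rightsquigarrow}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}

\begin{document}
\title{Asymptotics of Generative Semi-Supervised Learning\\ under Arbitrary Labeling Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semi-supervised maximum likelihood estimator is known to be asymptotically normal when the labeling proportions are fixed. For analytic models we determine its distribution under arbitrary proportions, with no identifiability or rank assumption on the unlabeled data. With $L$ labeled examples among $n$, it is within Wasserstein distance $O(L^{-1/2})$ of a least squares estimator in Gaussian white noise, on the scale of the estimation error. This rate is optimal, and it is uniform in $n$ and in the true parameter. We then characterize the labeling policies for which the classical normal limit holds. For classification the condition is $n=o(L^\kappa)$, where $\kappa\ge2$ is an explicit order of vanishing. When the condition fails, no estimator attains that limit locally uniformly. At the threshold, unlabeled data can increase the mean squared error in a correctly specified naive Bayes model.
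\end{abstract}

\section{Introduction}
Generative semi-supervised learning (SSL) fits a joint model $p_\theta(X,Y)$ to $n$ examples whose labels are partly missing. Suppose each example is labeled according to one of $k$ patterns, and pattern $j$ has probability $\lambda_j$ and Fisher information $I_j$. The main theorem of Dillon, Balasubramanian and Lebanon \cite[Propositions 2 and 4]{DBL} states that, for fixed $\lambda$ and $\theta_0$, the maximum likelihood estimator (MLE) satisfies
\begin{align}\label{eq:classical}
J(\theta_0)^{1/2}(\hat\theta-\theta_0)\tood\Nor(0,I),\qquad J(\theta)=\sum_{j=1}^k n\lambda_jI_j(\theta).
\end{align}

SSL is most attractive when labels make up a vanishing fraction of the data. The likelihood is then dominated by the marginal model of $X$, which is often non-identifiable and may have singular information. This raises the following questions.

\noindent\emph{Q1: Consistency (all policies).} Can a very large unlabeled sample overwhelm the labels?

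\noindent\emph{Q2: Accuracy (all policies).} Is there one approximation to the law of $\hat\theta$ that holds for all proportions and all parameters, and how large is its error?

\noindent\emph{Q3: Normality (structured prediction).} For exactly which sequences of policies is \eqref{eq:classical} true? Can another estimator attain it for more of them?

\noindent\emph{Q4: Normality (classification).} How many labels does \eqref{eq:classical} require, and what replaces it at the threshold?

\noindent\emph{Q5: Tradeoff.} At a given labeling cost, does more unlabeled data always improve the MLE of a correct model?

Our main results answer Q2 and Q3. Proposition~\ref{prop:main} gives such an approximation, with an error of optimal order that depends on the policy only through the number of labels. Proposition~\ref{prop:iff} shows that \eqref{eq:classical} is equivalent to finitely many monomial conditions on the counts $n\lambda_j$. Fixed proportions always satisfy them.

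We assume that the model is analytic, where \cite{DBL} assumes smoothness. This covers naive Bayes and Gaussian class models, as well as hidden Markov models and Markov random fields of bounded size. Section~\ref{sec:A1} shows that smoothness is not enough in our setting, since the MLE can then be inconsistent. Our constants depend on the model and are not explicit.

\section{Related Work}
Information calculations for SSL go back at least to Castelli and Cover \cite{CC} and Zhang and Oles \cite{ZO}. Recent work treats informatively missing labels \cite{WWM}. Zhu \cite{Zhu} bounds the risk when the labeled fraction vanishes polynomially, assuming that the unlabeled information is positive definite. \c{T}ifrea et al.\ \cite{Tifrea} study minimax rates for symmetric two-component Gaussian mixtures. Harm from unlabeled data is usually attributed to misspecification \cite{YP}.

Nonstandard limits under singular information, mixed rates or weak identification appear in \cite{Rotnitzky,Radchenko,HM}. These results start from a specified form of the degeneracy, whereas we allow any that an analytic marginal model can have. Watanabe \cite{Watanabe} treats singular analytic models for a fixed data distribution. Approximating a likelihood problem by a Gaussian projection goes back to Chernoff \cite{Chernoff}, and Andrews and Mikusheva \cite{AM} study the role of curvature in such problems. Imaizumi and Otsu \cite{IO} approximate general M-estimators by maximizers of Gaussian processes in Wasserstein distance. Proposition~\ref{prop:main} has that form. Its specific content is that the error, after magnification by $\sqrt n$, is $O(L^{-1/2})$ however large $n$ is. To our knowledge neither this bound nor the criterion of Proposition~\ref{prop:iff} has appeared before.

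Several tools are borrowed. Reducing an analytic model to finitely many functions by the Noetherian property is an idea from singular learning theory \cite{Watanabe}, and Lemma~\ref{lem:div} is a vector-valued form of classical analytic division with bounds. The convex function in Lemma~\ref{lem:stab} is Asplund's \cite{Asplund}. We also use the Wasserstein central limit theorem of Bonis \cite{Bonis}.

\section{SSL Estimators with Varying Policies}
Let $(X,Y)$ take values in a standard Borel space. Its positive densities $p_\theta$ are defined for $\theta$ in a neighborhood of a compact set $\Theta\subset\R^r$, and the true parameter is $\theta_0\in\Theta$. As in \cite{DBL}, pattern $j$ reveals $O_j=(X,\chi_j(Y))$, where $\chi_j$ selects some of the labels. Write $P_{j,\theta}$, $p_{j,\theta}$ and $I_j(\theta)$ for the law, density and information of $O_j$.

We observe $n$ independent copies $O^{(i)}$ of $O=(j,O_j)$, where $j\sim\lambda$ is independent of $(X,Y)$. Put $n_j=n\lambda_j$. Let $\rho_\theta(O)$ equal $\rho_{j,\theta}=p_{j,\theta}/p_{j,\theta_0}$ on pattern $j$. The MLE $\hat\theta$ is any measurable maximizer over $\Theta$ of $\sum_i\log\rho_\theta(O^{(i)})$. Expectations are under $\theta_0$ unless indicated.

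\begin{defn}
The model is \emph{analytic} if for every $\theta_*\in\Theta$ and $q<\infty$ there are a complex ball about $\theta_*$ and $M\in L^q(p_{\theta_*})$ with the following properties. The ratio $p_\theta(x,y)/p_{\theta_*}(x,y)$ extends holomorphically to the ball, has modulus at most $M(x,y)$ there, and is at least $1/M(x,y)$ at its real points.
\end{defn}

Consider an exponential family with sufficient statistic $T$ whose natural parameter is analytic in $\theta$ and interior to the natural parameter space. It satisfies the definition with $M=Ce^{\delta|T|}$ and $\delta$ small. The property passes to every pattern, with $\E_{\theta_*}[M|O_j]$ in place of $M$, by conditional expectation and Jensen's inequality.

\begin{defn}
A set $A$ of patterns is \emph{regular} if $\theta\mapsto(P_{j,\theta})_{j\in A}$ is injective on $\Theta$ and $\sum_{j\in A}I_j(\theta)$ is positive definite on $\Theta$.
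\end{defn}

Throughout, the model is analytic, $A$ is a fixed regular set, and
\[L=\min_{j\in A}n_j\ge2,\qquad \eps=L^{-1/2}.\]
In classification, $A$ consists of the labeled pattern and $L$ is the expected number of labels. Nothing further is assumed about patterns outside $A$, and no single pattern needs to identify $\theta$.

We measure errors in the Hellinger metric of the whole sample,
\[d(\theta,\theta')^2=4\sum_jn_jH_j(\theta,\theta')^2,\qquad H_j(\theta,\theta')^2=\int\big(\sqrt{p_{j,\theta}}-\sqrt{p_{j,\theta'}}\big)^2.\]
Infinitesimally this is the metric given by $J(\theta)$. On $\Theta$ we have
\begin{align}\label{eq:lower}
d(\theta,\theta')\ge c\sqrt L\,|\theta-\theta'|.
\end{align}
This follows near the diagonal from positive definiteness, and elsewhere from injectivity and compactness.

\begin{defn}
Let $W$ be a centered Gaussian linear process with $\E[W(f)W(f')]=n\E[f(O)f'(O)]$. The \emph{white noise estimator} $\tilde\theta$ is any measurable maximizer over $\Theta$ of the continuous version of $W(2\sqrt{\rho_\theta}-2)-\frac12d(\theta,\theta_0)^2$.
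\end{defn}

Thus $\tilde\theta$ is the least squares estimator when $(2\sqrt{n_jp_{j,\theta_0}})_j$ is observed in standard white noise. Wherever the expectations are finite, both criteria have the form
\begin{align}\label{eq:criterion}
\Lambda(\theta)=\nu(\varphi(\rho_\theta))-n\E\,\omega(\rho_\theta).
\end{align}
For the MLE, $\nu(f)=\sum_i(f(O^{(i)})-\E f)$, $\varphi(x)=\log x$ and $\omega(x)=x-1-\log x$. For $\tilde\theta$, $\nu=W$, $\varphi(x)=2(\sqrt x-1)$ and $\omega(x)=2(\sqrt x-1)^2$. In both cases
\[\varphi(1)=\omega(1)=\omega'(1)=0,\qquad\varphi'(1)=\omega''(1)=1,\qquad\omega(x)\ge(\sqrt x-1)^2,\]
and each derivative of $\varphi$ and $\omega$ is bounded by a multiple of a power of $x+1/x$.

Constants $c,C>0$ do not depend on $n$, $\lambda$ or $\theta_0$. An \emph{envelope} $M\ge1$ is a function whose $q$th moment under each pattern is at most $C$. We use H\"older's inequality only finitely often, so we take the initial $q$ large, shrink neighborhoods accordingly, and write $M$ also for products of envelopes.

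Let $f_z$ be a smooth family indexed by a ball in $\R^r$ or a product of two such balls. The Sobolev embedding and Rosenthal's inequality give, for $p\ge2$,
\begin{align}\label{eq:maximal}
\E\|\nu(f_\cdot)\|_{C^1}^p\le C\sup_{z,\,|\alpha|\le2r+2}\Big\{\big(n\E|\partial^\alpha f_z|^2\big)^{p/2}+n\E|\partial^\alpha f_z|^p\Big\}.
\end{align}
For $\nu=W$ the second term is not needed.

\section{A1: Consistency (All Policies)}\label{sec:A1}
We first show that differences of densities factor through finitely many moments, however singular the pattern is.

\begin{lem}\label{lem:div}
Suppose $\theta_1,\theta_2\in\Theta$ and $P_{j,\theta_1}=P_{j,\theta_2}=P$. Put $\pi_\theta=dP_{j,\theta}/dP$. For $(\theta,\theta')$ near $(\theta_1,\theta_2)$,
\begin{align}\label{eq:div}
\pi_\theta-\pi_{\theta'}=G(\theta,\theta')^\top\big(\mu(\theta)-\mu(\theta')\big).
\end{align}
Here $\mu$ is a nonrandom analytic map into some $\R^N$, $N\ge0$. The function $G$ of $O_j$ is smooth in $(\theta,\theta')$, it and its derivatives have envelopes, $\E_PG=0$, and $\E_PGG^\top\succeq cI$.
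\end{lem}
\begin{proof}
Let $z=(\theta-\theta_1,\theta'-\theta_2)$ and $f(z)=\pi_\theta-\pi_{\theta'}$. By Cauchy's estimates, $f$ is a convergent power series with coefficients in the reflexive space $\mathcal E$ of mean zero functions in $L^q(P)$. The ring of convergent real power series is Noetherian. Hence the ideal generated by $\{\tau f:\tau\in\mathcal E^*\}$ has generators $\tau_1f,\dots,\tau_Nf$, with the $\tau_a$ linearly independent. Extend the $\tau_a$ to $L^q(P)$ and set $\mu_a(\theta)=\tau_a\pi_\theta$.

For an $N$-tuple of series $u=\sum_\alpha u_\alpha z^\alpha$ and an integer $m\ge1$, let $\|u\|_m^2=\sum_\alpha|u_\alpha|^2m^{-2|\alpha|}$. Consider the set of $\tau\in\mathcal E^*$ for which the equation
\[\tau f=u^\top(\tau_1f,\dots,\tau_Nf)\]
has a solution with $\|u\|_m\le m$. This set is convex and symmetric. It is closed by weak compactness, since each coefficient of the equation involves finitely many $u_\alpha$. These sets cover $\mathcal E^*$ as $m$ varies, so by Baire's theorem one of them is a neighborhood of zero.

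For that $m$, the solution $u(\tau)$ of least Hilbert norm is a bounded linear function of $\tau$. By reflexivity, $u_\alpha(\tau)=\tau G_\alpha$ with $G_\alpha\in\mathcal E^N$ and $\|G_\alpha\|_q\le Cm^{|\alpha|}$. Then $G=\sum_\alpha G_\alpha z^\alpha$ satisfies \eqref{eq:div}. Near zero, $G$ and each of its derivatives are bounded by multiples of $\sum_\alpha|G_\alpha|(2m)^{-|\alpha|}\in L^q(P)$.

Finally choose $e_b\in\mathcal E$ with $\tau_ae_b=\delta_{ab}$, and replace each component $G_a$ by $G_a+e_a-\sum_b(\tau_bG_a)e_b$. This preserves \eqref{eq:div} and makes $\tau_bG_a=\delta_{ab}$. The components are now linearly independent, which gives the last claim by continuity.
\end{proof}

\begin{prop}\label{prop:cons}
For every $p\ge2$ there is $C_p$ such that, for all $n$, $\lambda$ and $\theta_0\in\Theta$,
\[\E\,d(\hat\theta,\theta_0)^p\le C_p,\qquad \E|\hat\theta-\theta_0|^p\le C_pL^{-p/2}.\]
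The same bounds hold for $\tilde\theta$.
\end{prop}
\begin{proof}
Let $\Lambda_j$ be the contribution of pattern $j$ to either criterion, and write $H_j=H_j(\theta,\theta_0)$. We show that
\begin{align}\label{eq:global}
\Lambda_j(\theta)\le R_j-c\,n_jH_j^2\quad\text{for all }\theta\in\Theta,\qquad R_j\ge0,\quad\E R_j^{p/2}\le C.
\end{align}
Summing over $j$ proves the first bound, since the maximum of the criterion is nonnegative. The second then follows from \eqref{eq:lower}. By compactness it suffices to prove \eqref{eq:global} for $(\theta,\theta_0)$ in a small product neighborhood of a given pair $(\theta_1,\theta_2)\in\Theta^2$.

Suppose $P_{j,\theta_1}=P_{j,\theta_2}$. Apply Lemma~\ref{lem:div} and put $y=\mu(\theta)-\mu(\theta_0)$. On a small neighborhood,
\[H_j^2=y^\top\E_P\Big[\frac{GG^\top}{(\sqrt{\pi_\theta}+\sqrt{\pi_{\theta_0}})^2}\Big]y\ge c|y|^2.\]
Also $\varphi(\rho_{j,\theta})=f_\theta^\top y$, where $f_\theta=\pi_{\theta_0}^{-1}G\int_0^1\varphi'(1+t(\rho_{j,\theta}-1))\,dt$. This family and its derivatives have envelopes. By \eqref{eq:criterion} and \eqref{eq:maximal} there is $V$ with $\E V^p\le C$ and
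\begin{align}\label{eq:onepattern}
\Lambda_j(\theta)\le\sqrt{n_j\vee1}\,VH_j-n_jH_j^2\le\tfrac12V^2+1-\tfrac12n_jH_j^2,
\end{align}
where we used $H_j^2\le2$.

Now suppose $P_{j,\theta_1}\ne P_{j,\theta_2}$, so that $H_j\ge c$ on the neighborhood. The map $\theta\mapsto\sqrt{p_{j,\theta}}$ is smooth into $L^2$, so for the Gaussian criterion \eqref{eq:maximal} again gives \eqref{eq:onepattern}. For the likelihood, let $\bar p$ be the supremum of $p_{j,\theta}$ over the neighborhood of $\theta_1$. By dominated convergence we may assume $\int\sqrt{\bar p\,p_{j,\theta_0}}\le1-c_1$ with $c_1>0$. Then
\[\E\exp\big(\tfrac12\sup\Lambda_j\big)\le(1-c_1\lambda_j)^n\le e^{-c_1n_j}.\]
Thus $R_j=(\sup\Lambda_j+2c_1n_j)_+$ has $\E e^{R_j/2}\le2$ and satisfies \eqref{eq:global}.
\end{proof}

The proposition fails for $C^\infty$ models, by a divergence of the kind found by Hartigan \cite{Hartigan}. Take $\Theta=[-1,1]$ and $\theta_0=-1/2$. Let $Y$ be Bernoulli with mean $(2+\theta)/4$, independent of $X\in[-\pi,\pi]$. Let $X$ be uniform for $\theta\le0$, and for $\theta>0$ let it have density
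\[\frac1{2\pi}\big(1+e^{-1/\theta}\sin(\pi/\theta)\sin(x/\theta)\big).\]
The labeled pattern is regular. At $\theta=1/m$, $m\ge2$, the density of $X$ is uniform and its score is a nonzero multiple of $\sin mx$. These scores are orthogonal. Expanding at these points bounds the supremum of the $X$ part of the log likelihood ratio from below, asymptotically, by half the maximum of any given number of independent $\chi_1^2$ variables. So this supremum diverges in probability as $n\to\infty$. For fixed $L$ the $Y$ part is uniformly $O_P(1)$. Hence $P(\hat\theta>0)\to1$, and the same holds when $L\to\infty$ slowly enough.

\section{A2: Accuracy (All Policies)}\label{sec:A2}
By Proposition~\ref{prop:cons}, the estimation error is $O_P(1)$ in the metric $d$. We now determine its law up to an error of order $\eps$. The first two lemmas turn both estimators into approximate projections onto a set in a space of bounded dimension. We have no control over the curvature of that set, so the third lemma gives a stability bound that holds for every set.

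\begin{lem}\label{lem:chart}
For every sufficiently small constant $\delta>0$ the following holds on the closed ball $B$ of radius $\delta$ about $\theta_0$. There are $N\le C$, a smooth map $s:B\to\R^N$ with $s(\theta_0)=0$, and $\R^N$-valued functions $g(\theta,\theta')$ of $O$ such that, writing $s=s(\theta)$, $s'=s(\theta')$ and $g_0=g(\theta_0,\theta_0)$:
\begin{enumerate}
\item[(i)] $\rho_\theta-\rho_{\theta'}=g(\theta,\theta')^\top(s-s')$, $\E g_0=0$ and $n\E g_0g_0^\top=I$;
\item[(ii)] $g$ and its derivatives up to order $2r+2$ are bounded by $wM$, where $w=(n_j\vee L)^{-1/2}$ on pattern $j$;
\item[(iii)] $|\theta-\theta'|\le C\eps|s-s'|$ and $c|s-s'|\le d(\theta,\theta')\le C|s-s'|$.
\end{enumerate}
\end{lem}
\begin{proof}
By compactness we may assume that $B$ lies in a small neighborhood of a fixed $\theta_*\in\Theta$. Lemma~\ref{lem:div} at $(\theta_*,\theta_*)$ gives $\pi_j,\mu_j,G_j$ for each pattern. Differentiating \eqref{eq:div} shows that a vector annihilated by the derivative of $\mu_j$ is annihilated by $I_j$. Hence $\mu_A=(\mu_j)_{j\in A}$ has injective derivative at $\theta_*$, and
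\begin{align}\label{eq:inverse}
\theta-\theta'=\Psi(\theta,\theta')\big(\mu_A(\theta)-\mu_A(\theta')\big).
\end{align}
Here $\Psi$ is the pseudoinverse of the average derivative of $\mu_A$ along the segment, and it is smooth.

Let $\Phi(\theta)$ have one block $\sqrt{n_j}(\mu_j(\theta)-\mu_j(\theta_0))$ for each $j$ with $n_j\ge L$. This includes every $j\in A$. We construct $\bar g$ with $\rho_\theta-\rho_{\theta'}=\bar g^\top(\Phi(\theta)-\Phi(\theta'))$. On a pattern with $n_j\ge L$, let $\bar g$ have the single nonzero block $G_j/(\sqrt{n_j}\,\pi_{j,\theta_0})$. On a pattern with $n_j<L$, write $\rho_{j,\theta}-\rho_{j,\theta'}$ as the average gradient times $\theta-\theta'$, and substitute \eqref{eq:inverse}. In both cases $\bar g$ has mean zero and satisfies (ii).

The matrix $\Gamma=n\E[\bar g\bar g^\top]$, evaluated at $(\theta_0,\theta_0)$, is therefore bounded. The patterns with $n_j\ge L$ contribute to it a block diagonal matrix that is at least $cI$. Set $s=\Gamma^{1/2}\Phi$ and $g=\Gamma^{-1/2}\bar g$. This gives (i) and (ii), and \eqref{eq:inverse} gives the first part of (iii). Finally,
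\[d(\theta,\theta')^2=(s-s')^\top n\E\Big[\frac{4gg^\top}{(\sqrt{\rho_\theta}+\sqrt{\rho_{\theta'}})^2}\Big](s-s'),\]
and the matrix here is $I+O(\delta)$ by (i) and (ii).
\end{proof}

The weights $w$ satisfy
\begin{align}\label{eq:weights}
n\E[w^pM]\le C\sum_jn_j(n_j\vee L)^{-p/2}\le C\eps^{p-2},\qquad p\ge2.
\end{align}
Put $Z=\nu(g_0)$ and $Q_z(s)=z^\top s-|s|^2/2$. Split the sample into halves of sizes $n^{(1)}=\lfloor n/2\rfloor$ and $n^{(2)}=\lceil n/2\rceil$, so that $\nu=\nu_1+\nu_2$ with independent summands. Split $W$ likewise into independent Gaussian processes, with $n^{(i)}$ in place of $n$ in their covariances.

\begin{lem}\label{lem:expand}
For either criterion there are $V_1,V_2\ge1$, with $V_i$ a function of $\nu_i$ and $\E V_i^4\le C$, such that for all $\theta,\theta'\in B$,
\begin{align}
\Lambda(\theta)&\le V|s|-c|s|^2,\label{eq:local}\\
|\Lambda(\theta)-\Lambda(\theta')-Q_Z(s)+Q_Z(s')|&\le C\eps(V+t)\,t\,|s-s'|,\label{eq:expand}
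\end{align}
where $V=V_1+V_2$ and $t=|s|+|s'|$.
\end{lem}
\begin{proof}
Let $\bar\varphi$ and $\bar\omega$ be the averages of $\varphi'$ and $\omega'$ over the segment from $\rho_{\theta'}$ to $\rho_\theta$. Then
\[\Lambda(\theta)-\Lambda(\theta')=\big(\nu(\bar\varphi g)-n\E[\bar\omega g]\big)^\top(s-s').\]
Let $V_i=1+\|\nu_i(\bar\varphi g)\|_{C^1(B\times B)}$. The moment bound follows from \eqref{eq:maximal} and \eqref{eq:weights}. Since $n\E\,\omega(\rho_\theta)\ge d(\theta,\theta_0)^2/4$, we obtain \eqref{eq:local}. At $(\theta_0,\theta_0)$ we have $\bar\varphi g=g_0$, so Lemma~\ref{lem:chart}(iii) gives $|\nu(\bar\varphi g)-Z|\le C\eps Vt$.

By Lemma~\ref{lem:chart}, each of $g(\theta,\theta')$, $g(\theta,\theta_0)$ and $g(\theta',\theta_0)$ is within $wM\eps t$ of $g_0$. On the segment we have $|x-1|\le wMt$ and $\omega'(x)=x-1+O(M(x-1)^2)$. Therefore
\[\bar\omega=\tfrac12g_0^\top(s+s')+O\big(M(w\eps+w^2)t^2\big).\]
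Using \eqref{eq:weights} with $p=2$ and $p=3$, we get $n\E[\bar\omega g]=\frac12(s+s')+O(\eps t^2)$. This proves \eqref{eq:expand}.
\end{proof}

\begin{lem}\label{lem:stab}
Let $S\subset\R^N$ be any compact set containing $0$, and let $\Pi z$ be a Borel choice of a point of $S$ nearest to $z$. For $\eta>0$ define
\[\rad(z,\eta)=\max\big\{|s-\Pi z|:\ s\in S,\ Q_z(\Pi z)-Q_z(s)\le\eta|s-\Pi z|\big\}.\]
If $\xi\sim\Nor(0,I)$, $y\in\R^N$ and $\sigma\in[\frac12,1]$, then $\E\rad(y+\sigma\xi,\eta)\le C_N\eta(1+|y|^2)$, where $C_N$ depends only on $N$.
\end{lem}
\begin{proof}
The function $\psi(z)=\max_{s\in S}Q_z(s)=Q_z(\Pi z)$ is convex, and $0\le\psi(z)\le|z|^2/2$. Its second difference $\Omega_z(u)=\psi(z+u)+\psi(z-u)-2\psi(z)$ is nonnegative, even and convex in $u$. Let $s\ne\Pi z$ be admissible in the definition of $\rad$, and let $e$ be the unit vector along $s-\Pi z$. Then
\[\Omega_z(2\eta e)\ge Q_{z+2\eta e}(s)+Q_{z-2\eta e}(\Pi z)-2Q_z(\Pi z)\ge\eta|s-\Pi z|.\]
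The vector $e$ lies in the convex hull of the points $\pm\sqrt Ne_a$, where the $e_a$ are the coordinate vectors. Hence
\[\rad(z,\eta)\le\eta^{-1}\sum_{a=1}^N\Omega_z(2\eta\sqrt Ne_a).\]
It remains to show that $\E\,\Omega_{y+\sigma\xi}(u)\le C_N|u|^2(1+|y|^2)$. The Hessian of $y\mapsto\E\psi(y+\sigma\xi)$ is $\sigma^{-2}\E[\psi(y+\sigma\xi)(\xi\xi^\top-I)]$, whose norm is at most $C_N(1+|y|^2)$. This settles the case $|u|\le1$. For $|u|>1$, use $\Omega_z(u)\le|z|^2+|u|^2$.
\end{proof}

\begin{prop}\label{prop:main}
There is a constant $C$ such that, for all $n$, $\lambda$ and $\theta_0\in\Theta$, the MLE and the white noise estimator can be coupled so that
\[\E\,d(\hat\theta,\tilde\theta)\le\frac C{\sqrt L}.\]
\end{prop}
\begin{proof}
We use the following consequence of \cite[Theorem 1]{Bonis}. If $X_1,\dots,X_m$ are iid in $\R^N$ with mean zero and identity covariance, the quadratic Wasserstein distance from $m^{-1/2}\sum_iX_i$ to $\Nor(0,I)$ is at most $14N^{1/4}(\E|X_1|^4/m)^{1/2}$.

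By \eqref{eq:weights}, $\E|\sqrt ng_0|^4\le Cn\eps^2$. Thus there are $\xi_i\sim\Nor(0,(n^{(i)}/n)I)$ such that the pairs $(\nu_1,\xi_1)$ and $(\nu_2,\xi_2)$ are independent and
\begin{align}\label{eq:couple}
\E|\nu_i(g_0)-\xi_i|^2\le C\eps^2.
\end{align}
Put $\xi=\xi_1+\xi_2$ and $R_i=V_i^2+|\xi_i|^2+\eps^{-1}|\nu_i(g_0)-\xi_i|$, so that $\E R_i^2\le C$. Let $S=s(\Theta\cap B)$ and $\theta^\xi=s^{-1}(\Pi\xi)$. Since $0\in S$, we have $|\Pi\xi|\le2|\xi|$.

Suppose $\hat\theta\in B$ and put $\hat s=s(\hat\theta)$. By \eqref{eq:local}, $|\hat s|\le CV$. Since $\Lambda(\hat\theta)\ge\Lambda(\theta^\xi)$, \eqref{eq:expand} gives
\[Q_\xi(\Pi\xi)-Q_\xi(\hat s)\le C\eps\max(R_1,R_2)\,|\hat s-\Pi\xi|.\]
Therefore $|\hat s-\Pi\xi|\le\rad(\xi,C\eps R_1)+\rad(\xi,C\eps R_2)$. Conditionally on $(\nu_1,\xi_1)$, the number $R_1$ is fixed and $\xi_2$ is still Gaussian, with coordinate variance at least $1/3$. So Lemma~\ref{lem:stab} applies, and
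\[\E\rad(\xi,C\eps R_1)\le C\eps\,\E[R_1(1+|\xi_1|^2)]\le C\eps.\]
The other term is bounded in the same way. By Lemma~\ref{lem:chart}(iii), the event $\hat\theta\in B$ contributes at most $C\eps$ to $\E\,d(\hat\theta,\theta^\xi)$.

By Proposition~\ref{prop:cons}, $P(\hat\theta\notin B)\le C\eps^2$, and $d(\hat\theta,\theta^\xi)\le d(\hat\theta,\theta_0)+C|\xi|$ has bounded second moment. The Cauchy--Schwarz inequality now gives $\E\,d(\hat\theta,\theta^\xi)\le C\eps$.

The same argument applies to $\tilde\theta$, with $\xi_i=\nu_i(g_0)$. The law of $\theta^\xi$ is the same in both constructions, so gluing the two couplings completes the proof.
\end{proof}

The bound controls the slow and the fast components of the error together. Indeed, both $\sqrt L\,\theta$ and $\sqrt n\,\E_\theta f(X)$, for bounded $f$, are Lipschitz in $d$ with constants independent of $n$ and $\lambda$. The true parameter may be at or near a singularity of the marginal model, or on the boundary of $\Theta$.

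The order $L^{-1/2}$ cannot be improved. Take $n=L$ Bernoulli observations with $\Theta=[\frac14,\frac34]$ and $\theta_0=\frac12$. Apart from clipping at the endpoints, $\hat\theta$ lies in $n^{-1}\mathbb Z$, and $\tilde\theta$ is the squared sine of the polar angle of a $\Nor(\sqrt{2n}(1,1),I)$ vector. This angle has density at most $C\sqrt n$ and is $\pi/4+O_P(n^{-1/2})$. So for large $n$, with probability at least $1/2$, $\tilde\theta$ is at distance at least $c/n$ from every possible value of $\hat\theta$. By \eqref{eq:lower}, every coupling has $\E\,d(\hat\theta,\tilde\theta)\ge c/\sqrt L$.

\section{A3: Normality (Structured)}\label{sec:A3}
From now on $\theta_0$ is a fixed interior point of $\Theta$, on which constants may depend, and $\Lambda$ is the log likelihood ratio. The policy varies arbitrarily with $n$, subject to $L\to\infty$. We number the patterns so that $n_1\ge\dots\ge n_k$. Any sequence of policies splits into finitely many subsequences with a fixed ordering, so this loses no generality.

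Let $K_j$ be the kernel of $I_1(\theta_0)+\dots+I_j(\theta_0)$, so that $K_1\supset\dots\supset K_k=\{0\}$. Choose orthonormal coordinates in which each $K_j$ is a coordinate subspace. Let $j(a)$ be the first $j$ with $e_a\notin K_j$, and put
\[m_a=n_{j(a)}\ge L,\qquad D=\operatorname{diag}(m_1^{-1/2},\dots,m_r^{-1/2}).\]
Thus $m_a$ is the size of the largest sample that has Fisher information about coordinate $a$. Summation by parts gives $J=\sum_j(n_j-n_{j+1})(I_1+\dots+I_j)$, with $n_{k+1}=0$. Each partial sum of the $I_j$ is comparable to the projection onto $K_j^\perp$. Hence
\begin{align}\label{eq:DJD}
cI\preceq DJ(\theta_0)D\preceq CI.
\end{align}

\begin{defn}
Consider the multi-indices $\alpha$ with $|\alpha|\ge2$ for which $\partial^\alpha p_{j,\theta}$ at $\theta_0$ is not almost everywhere zero. Let $\mathcal M_j$ be the set of coordinatewise minimal ones. The \emph{nonlinearity} of the policy is
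\[\Delta=\max_j\max_{\alpha\in\mathcal M_j}\sqrt{n_j/m^\alpha},\qquad m^\alpha=m_1^{\alpha_1}\cdots m_r^{\alpha_r},\]
where an empty maximum is zero.
\end{defn}

Each $\mathcal M_j$ is finite by Dickson's lemma. Define
\[F_n(h)=\big(\sqrt{n_j}\,(\rho_{j,\theta_0+Dh}-1)\big)_j\in\mathcal H=\bigoplus_jL^2(P_{j,\theta_0}).\]
Assign each nonlinear Taylor monomial to a minimal one that divides it. This gives
\begin{align}\label{eq:taylor}
F_{n,j}(h)=\sum_a\sqrt{\frac{n_j}{m_a}}\,h_a\,\partial_a\rho_{j,\theta_0}+\sum_{\alpha\in\mathcal M_j}\sqrt{\frac{n_j}{m^\alpha}}\,h^\alpha f_{j\alpha}(Dh),
\end{align}
where the $f_{j\alpha}$ are fixed analytic maps into $L^4(P_{j,\theta_0})$ with $f_{j\alpha}(0)\ne0$. The linear coefficients are bounded, because $\partial_a\rho_{j,\theta_0}=0$ for $j<j(a)$.

Below, convergence to a polynomial $F$ means locally uniform convergence in $\bigoplus_jL^4$, together with first derivatives. By \eqref{eq:taylor}, if $\Delta$ is bounded then every subsequence has a further subsequence along which $F_n$ converges to a polynomial $F$. The limit is linear exactly when $\Delta\to0$ along that subsequence. For a polynomial $F$, let $\zeta$ be standard normal in the finite dimensional span of its values, and put
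\[\mathbb L(h)=\langle\zeta,F(h)\rangle-\tfrac12\|F(h)\|^2,\qquad\mathcal I(h)=F'(h)^*F'(h).\]

By Lemma~\ref{lem:chart}, the map $\iota x=(\sqrt{n_j}\,g_0(j,\cdot)^\top x)_j$ is an isometry from $\R^N$ into $\mathcal H$, and
\begin{align}\label{eq:iota}
\|F_n(h)-\iota s(\theta_0+Dh)\|\le C|Dh|\,|s(\theta_0+Dh)|\qquad\text{for }|Dh|\le\delta.
\end{align}
Write $\hat h=D^{-1}(\hat\theta-\theta_0)$. Proposition~\ref{prop:cons} and \eqref{eq:iota} give $D\hat h=o_P(1)$ and $\|F_n(\hat h)\|=O_P(1)$.

\begin{lem}\label{lem:limit}
Let $0<t_n\le1$, and suppose $F_n(t_n\,\cdot)$ converges to a polynomial $F$. Then $\Lambda(\theta_0+t_nD\,\cdot)\tood\mathbb L$ in the topology of locally uniform convergence, and $t_n^2DJ(\theta_0+t_nDh)D\to\mathcal I(h)$ locally uniformly.
\end{lem}
\begin{proof}
By \eqref{eq:iota}, $\iota s(\theta_0+t_nDh)=F(h)+o(1)$ locally uniformly. Hence $s(\theta_0+t_nDh)=\iota^*F(h)+o(1)$, and $\iota^*$ is asymptotically isometric on the span of $F$. Now apply \eqref{eq:expand} with $\theta'=\theta_0$, and replace $Z$ by a standard normal vector using \eqref{eq:couple}. This proves the first claim. For the second, use
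\[DJ(\theta_0+Dh)D=\sum_j\E_{P_{j,\theta_0}}\big[\nabla F_{n,j}(h)\nabla F_{n,j}(h)^\top/\rho_{j,\theta_0+Dh}\big]\]
at the point $t_nh$. The rescaled gradients converge in $L^4$, and $1/\rho_j\to1$ in $L^2$.
\end{proof}

\begin{prop}\label{prop:critical}
If $F_n$ converges to a polynomial $F$, then $\mathbb L$ almost surely has a unique maximizer $h^*$, and $(\hat h,\Lambda(\theta_0+D\,\cdot))\tood(h^*,\mathbb L)$.
\end{prop}
\begin{proof}
Let $h^{(j)}$ be the projection of $h$ onto $K_j$, so that $h^{(k)}=0$, and put $h^{(0)}=h$. The derivative of $(\rho_{i,\theta})_{i\le j}$ at $\theta_0$ is injective on $K_j^\perp$, and $n_i\ge n_j$ for $i\le j$. Consequently, if $h^{(j)}=\bar h^{(j)}$ and $|Dh|,|D\bar h|$ are below a small constant, then
\begin{align}\label{eq:triangular}
|h^{(j-1)}-\bar h^{(j-1)}|\le\sqrt{n_j}\,|D(h-\bar h)|\le C\|F_n(h)-F_n(\bar h)\|.
\end{align}
Suppose $\hat h^{(j)}=O_P(1)$. Then $F_n(\hat h^{(j)})=O_P(1)$, and \eqref{eq:triangular} with $h=\hat h$ and $\bar h=\hat h^{(j)}$ gives $\hat h^{(j-1)}=O_P(1)$. By downward induction, $\hat h$ is tight. Passing to the limit in \eqref{eq:triangular}, the same induction shows that $F$ is injective.

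In any joint subsequential limit $(h^*,\mathbb L)$, the point $h^*$ maximizes $\mathbb L$, by Lemma~\ref{lem:limit}. Thus $F(h^*)$ is a nearest point to $\zeta$ in $F(\R^r)$. Every such point is a subgradient at $\zeta$ of the finite convex function $z\mapsto\sup_hQ_z(F(h))$, which is differentiable almost everywhere. So $F(h^*)$, and hence $h^*$, is almost surely unique. This identifies the limit.
\end{proof}

\begin{prop}\label{prop:iff}
The following are equivalent.
\begin{enumerate}
\item[(a)] The MLE satisfies \eqref{eq:classical}.
\item[(b)] $\Delta\to0$, that is, $n_j=o(m^\alpha)$ for every $j$ and every $\alpha\in\mathcal M_j$.
\item[(c)] There are estimators $T_n$ such that $J(\theta_n)^{1/2}(T_n-\theta_n)\tood\Nor(0,I)$ under $\theta_n$, for every sequence $\theta_n$ with $J(\theta_0)^{1/2}(\theta_n-\theta_0)$ bounded.
\end{enumerate}
\end{prop}
\begin{proof}
We use Le Cam's lemmas \cite[Chapter 6]{vdV} in the following form. Suppose a statistic and a log likelihood ratio converge jointly to $(S,\ell)$, with $\ell$ finite and $\E e^\ell=1$. Then the two sequences of laws are mutually contiguous, and under the alternative the statistic converges to the law of $S$ tilted by $e^\ell$. Tilting by $e^{\mathbb L(h)}$ shifts $\zeta$ by $F(h)$. By \eqref{eq:DJD}, the sequences in (c) are those of the form $\theta_n=\theta_0+Dh_n$ with $h_n$ bounded.

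\emph{(b) implies (a) and (c).} Along subsequences, $h_n\to h$ and $F_n\to F$ with $F$ linear, so that $\mathcal I$ is constant and positive definite. Proposition~\ref{prop:critical} gives $h^*=\mathcal I^{-1}F'(0)^*\zeta$. Hence $\hat h-h_n\tood\Nor(0,\mathcal I^{-1})$ under $\theta_n$. Since $DJ(\theta_n)D\to\mathcal I$, (c) holds with $T_n=\hat\theta$. Taking $h_n=0$ gives (a).

For the converses, suppose (b) fails. Pass to a subsequence along which $DJ(\theta_0)D\to\mathcal I_0\succ0$, and either $\Delta\to\infty$ or $F_n$ converges to a polynomial $F$ of degree at least two.

\emph{Then (a) fails.} If (a) held, we would have $\hat h\tood\Nor(0,\mathcal I_0^{-1})$. When $\Delta\to\infty$, \eqref{eq:taylor} shows that a subsequence of $F_n/\Delta$ converges to a nonzero polynomial. So $\|F_n\|\to\infty$ uniformly on some open ball. Since $\|F_n(\hat h)\|=O_P(1)$, the probability that $\hat h$ lies in that ball tends to zero, a contradiction.

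When $F_n\to F$, choose a unit vector $e$ at which the top homogeneous part of $F$ is nonzero. For large $t$ we have $\|F\|\ge ct^2$ on the unit ball about $te$. Since $\mathbb L(h^*)\ge0$, we also have $\|F(h^*)\|\le2\|\zeta\|$. Thus $P(|h^*-te|<1)\le Ce^{-ct^4}$. A nondegenerate normal law gives this ball probability at least $e^{-Ct^2}$, again a contradiction.

\emph{And (c) fails.} Suppose it holds, and put $\check h_n=D^{-1}(T_n-\theta_0)$. Under $\theta_0$ we have $\check h_n\tood\Nor(0,\mathcal I_0^{-1})$.

When $\Delta\to\infty$, choose $t_n\to0$ with $\max_j\max_{\alpha\in\mathcal M_j}t_n^{|\alpha|}\sqrt{n_j/m^\alpha}=1$. By \eqref{eq:taylor}, a subsequence of $F_n(t_n\,\cdot)$ converges to a nonconstant polynomial. Fix $h$ with $\mathcal I(h)\ne0$ for this polynomial, and let $\theta_n=\theta_0+t_nDh$. Under $\theta_n$, (c) gives
\[(\check h_n-t_nh)^\top\big[t_n^2DJ(\theta_n)D\big](\check h_n-t_nh)=O_P(t_n^2)=o_P(1).\]
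By Lemma~\ref{lem:limit} and contiguity, the left side is also $o_P(1)$ under $\theta_0$. But under $\theta_0$ it converges to the nonzero quadratic form $\mathcal I(h)$ evaluated at a nondegenerate normal vector. This is a contradiction.

When $F_n\to F$, pass to a joint limit $(\check h,\mathbb L)$ of $\check h_n$ and the likelihood process. By (c) and Lemma~\ref{lem:limit}, for small $h$ the law of $\check h$ tilted by $e^{\mathbb L(h)}$ is $\Nor(h,\mathcal I(h)^{-1})$. We now follow the equality case of the Cram\'er--Rao inequality. Let $u=F'(0)^*\zeta\sim\Nor(0,\mathcal I_0)$. Differentiating $\E[\check he^{\mathbb L(h)}]=h$ at zero gives $\E[\check hu^\top]=I$, and therefore
\[\E|\check h-\mathcal I_0^{-1}u|^2=\tr\big(\mathcal I_0^{-1}-2\mathcal I_0^{-1}+\mathcal I_0^{-1}\big)=0.\]
So $\check h$ is linear in $\zeta$, and tilting does not change its covariance. Thus $\mathcal I(h)=\mathcal I_0$ for small $h$, and then for all $h$ because $\mathcal I$ is a polynomial. The polynomial $F'$ is therefore bounded, so $F$ is linear. This is a contradiction.
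\end{proof}

For a fixed policy, every $m_a$ is of order $n$ and $\Delta=O(n^{-1/2})$. This recovers the theorem of \cite{DBL} in our setting.

In general the criterion couples several sample sizes. Consider a hidden Markov model of length two with $\pm1$ states and outputs, a uniform initial state, and
\[\E[X_t|Y_t]=\theta_1Y_t,\qquad \E[Y_2|Y_1]=\theta_2Y_1.\]
Take $\Theta=[-\frac12,\frac12]^2$ and $\theta_0=0$. Let the three patterns reveal no label, the first label and both labels, with $n_1\ge n_2\ge n_3=L$. Then $(m_1,m_2)=(n_2,n_3)$ and $\rho_{1,\theta}=1+\theta_1^2\theta_2x_1x_2$. The conditions for the other two patterns hold automatically. So \eqref{eq:classical} holds if and only if $n_1=o(n_2^2n_3)$.

\section{A4: Normality (Classification)}\label{sec:A4}
In classification there are two patterns, with expected counts $L$ (labeled) and $U=n-L$ (unlabeled). Let $\dot\ell_{XY}$ and $\dot\ell_X$ be their scores at $\theta_0$, and let $K$ be the kernel of the unlabeled information.

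\begin{defn}
The \emph{order} $\kappa\in\{2,3,\dots,\infty\}$ is the order of vanishing at zero of the map $v\mapsto p_{\theta_0+v}(X)/p_{\theta_0}(X)-1$, restricted to $v\in K$. It is infinite if this map vanishes identically near zero, in particular if $K=\{0\}$. For finite $\kappa$, let $P_\kappa(v)$ be the Taylor term of degree $\kappa$.
\end{defn}

\begin{prop}\label{prop:class}
If $\kappa=\infty$, statements (a)--(c) of Proposition~\ref{prop:iff} hold whenever $L\to\infty$. If $\kappa<\infty$, they hold if and only if $n=o(L^\kappa)$.

Suppose instead that $\kappa<\infty$ and $n/L^\kappa\to\gamma^2$ with $0<\gamma<\infty$. Write $\hat\theta-\theta_0=\hat u+\hat v$ with $\hat u\in K^\perp$ and $\hat v\in K$. Then $(\sqrt n\,\hat u,\sqrt L\,\hat v)$ converges in distribution to the maximizer of $\mathbb L$ for
\[F(u,v)=\big(u^\top\dot\ell_X+\gamma P_\kappa(v),\ v^\top\dot\ell_{XY}\big).\]
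\end{prop}
\begin{proof}
If $U<L$, then every $m_a$ equals $L$, so $\Delta^2\le1/L$ and $n/L^\kappa\le2/L$. If $U\ge L$, then $m_a=L$ on $K$ and $m_a=U$ on $K^\perp$. In that case a nonlinear monomial has $n_j/m^\alpha\le1/L$ if it belongs to the labeled pattern or involves a coordinate of $K^\perp$. The remaining monomials belong to the unlabeled pattern and involve only coordinates of $K$. The largest of their ratios is $U/L^\kappa$, read as zero when $\kappa=\infty$. Thus
\[U/L^\kappa\le\Delta^2\le\max(U/L^\kappa,1/L),\]
and Proposition~\ref{prop:iff} gives the first two claims.

At the threshold we have $U/n\to1$, and the only nonlinear terms that survive in \eqref{eq:taylor} are those of $P_\kappa$. So $F_n\to F$, and Proposition~\ref{prop:critical} applies.
\end{proof}

In particular, $L/\sqrt n\to\infty$ always suffices for \eqref{eq:classical}. Every finite order occurs: take independent signs $X$ and $Y$ with means $\theta^\kappa$ and $\theta$, at $\theta_0=0$.

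The threshold is not confined to exceptional parameters. Consider the naive Bayes model
\begin{align}\label{eq:nb}
p_\theta(x,y)=2^{-r-1}\prod_{a=1}^r(1+\theta_ax_ay),\qquad x_a,y\in\{\pm1\},\quad\Theta=[-\tfrac12,\tfrac12]^r.
\end{align}
For $r=2$ the marginal is $(1+\theta_1\theta_2x_1x_2)/4$. At any point with $\theta_1\theta_2\ne0$, the kernel $K$ is spanned by $(\theta_1,-\theta_2)$ and $\kappa=2$. So $L/\sqrt n\to\infty$ is necessary at almost every parameter of this model.

\section{A5: Tradeoff}\label{sec:A5}
In \cite{DBL}, policies are compared through their labeling cost and the trace of the asymptotic variance. At a fixed cost $L$, the predicted error $\tr J(\theta_0)^{-1}$ never increases when unlabeled data are added. At the threshold of Proposition~\ref{prop:class}, the actual error can increase by a constant factor.

\begin{prop}
In model \eqref{eq:nb}, let $r\ge2$ and $\theta_0=0$, so that $L\tr J(\theta_0)^{-1}=r$ for every $n$. If $L\to\infty$ and $n/L^2\to\gamma^2$ with $\gamma\ge0$, then $L\,\E|\hat\theta-\theta_0|^2$ converges to a limit $\mathcal R(\gamma)$. We have $\mathcal R(0)=r$ and
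\[\mathcal R(\gamma)=r+r(r-1)\gamma^2+O(\gamma^3)\qquad\text{as }\gamma\to0.\]
\end{prop}
\begin{proof}
Here $K=\R^r$, $\kappa=2$ and $P_2(h)=\sum_{a<b}h_ah_bx_ax_b$. The labeled scores $x_ay$ are orthonormal, and so are the functions $x_ax_b$. By Proposition~\ref{prop:class}, $\sqrt L\,\hat\theta$ converges to the maximizer $h$ of
\[\xi^\top h-\frac12|h|^2+\frac\gamma2h^\top\Xi h-\frac{\gamma^2}2\sum_{a<b}h_a^2h_b^2.\]
Here $\Xi$ is symmetric with zero diagonal, and the $\xi_a$ and the $\Xi_{ab}$, $a<b$, are independent standard normal variables. Proposition~\ref{prop:cons} gives uniform integrability, so $\mathcal R(\gamma)=\E|h|^2$.

Let $R=1+|\xi|+\|\Xi\|$. The maximum is nonnegative, so $|h|\le CR$ with $C$ independent of $\gamma$. The first order condition is
\[h=\xi+\gamma\Xi h-\gamma^2\beta(h),\qquad\beta(h)_a=h_a\sum_{b\ne a}h_b^2.\]
For $\gamma\le1$ it gives $h-\xi=O(\gamma R^3)$. Substituting the equation into itself then yields
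\[h=\xi+\gamma\Xi\xi+\gamma^2\big(\Xi^2\xi-\beta(\xi)\big)+O(\gamma^3R^5).\]
Since $\E\,\xi^\top\Xi\xi=0$, we obtain
\[\E|h|^2=r+\gamma^2\big(3\E|\Xi\xi|^2-2\E\,\xi^\top\beta(\xi)\big)+O(\gamma^3).\]
Both expectations on the right equal $r(r-1)$.
\end{proof}

The case $\gamma=0$ includes the supervised estimator with $n=L$. Thus, for small $\gamma>0$, adding about $\gamma^2L^2$ unlabeled examples strictly increases the asymptotic mean squared error at this parameter, although the model is correct. Policies that violate condition (b) of Proposition~\ref{prop:iff} can instead be compared through the white noise estimator, whose approximation error is bounded for all policies by Proposition~\ref{prop:main}.

\end{document}
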